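# Approximate Selection Is as Hard as Exact Learning, at Every Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose an additive function on $n$ elements has $b$-bit weights and is given by a value oracle. Approximating its best $k$-subset requires only the most significant bits of the weights. We ask whether the other bits affect the query complexity, and show that they do. Once $b$ exceeds a constant, beating the ratio $k/n$ of a random subset by any fixed amount takes $\Theta(n\min\{1,b/\log n\})$ queries, for every $k$. This is also the cost of learning every weight exactly.

Estimating the optimal value costs at most as much as learning $n/k$ weights. This is tight for $k\le n^{0.99}$, and for every $k$ when the weights are real. We also show that estimating the optimum of a monotone submodular function takes $\Omega(n)$ queries. These results remove all logarithmic gaps in [Peng, Rubinstein, ICML'25]. The main tool is an entropy inequality that limits what adaptive linear queries reveal about leading bits.

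## 1. Introduction

Let $w_1,\dots,w_n\ge 0$ be unknown, and let an oracle return $w(S)=\sum_{i\in S}w_i$ for any set $S$. Peng & Rubinstein (2025) studied two tasks in this model.

**Search** Finding a constant-factor approximation to the heaviest $k$-subset needs $\Omega(n/\log^2 n)$ queries when $k=o(n)$. Trivially, $n$ queries suffice.

**Estimation** Approximating the weight of that subset takes $n/k$ queries, up to polylogarithmic factors. For monotone submodular objectives it needs $\Omega(n/\log^2 n)$.

Logarithms matter in this model, because one answer can describe many weights. By classical results on coin weighing, the number of queries needed to learn $n$ weights of $b$ bits each is of order
$$\Phi(n,b):=n\cdot\min\{1,\ b/\log(2n)\}.$$
The hard additive instances of Peng and Rubinstein have $b=O(\log\log n)$, so they can be learned completely with $o(n)$ queries.

This raises a question that, to our knowledge, has not been studied: *how does the cost of approximate selection depend on the precision of the weights?* One might expect no dependence, since rounding each weight to a few significant bits barely changes the problem. But the algorithm cannot round the weights before the oracle adds them. We show that no choice of queries gets around this.

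**Theorem** (Search: informal version of Theorem 3.5)**.** *Fix $\epsilon>0$ and let $b\ge b_0(\epsilon)$. For every $k\le(1-\epsilon)n$, finding a $(k/n+\epsilon)$-approximate $k$-subset of an additive function with $b$-bit weights takes $\Theta(\Phi(n,b))$ queries. For real weights it takes $\Theta(n)$.*

A random subset has expected ratio $k/n$ and needs no queries. Any constant improvement on it is therefore as expensive as reconstructing the input. Some lower bound on $b$ is necessary: for $b=k=1$, binary search finds an optimum.

**Theorem** (Estimation: informal version of Theorems 3.8, 4.1, 4.4)**.** *For every constant approximation ratio:*

- *Estimating the optimum of an additive function takes $\Theta(\Phi(n/k,b))$ queries, if $b$ exceeds a constant and $k\le n^{0.99}$.*
- *For real weights it takes $\Theta(n/k)$ queries, for every $k$.*
- *Estimating the optimum of a monotone submodular function takes $\Omega(n)$ queries, for every $k=o(n)$.*

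One range remains open. If $k=n^{1-o(1)}$ and also $b=o(\log n)$, our bounds for additive estimation differ by a factor of up to $\log(2n)/\log(2n/k)$. We count only queries and do not optimize running time.

**Additional related work** For monotone submodular maximization, $O(n)$ queries give ratio $1-1/e-\epsilon$ (Mirzasoleiman et al., 2015). Kuhnle (2021) and Li et al. (2022) proved a lower bound of $\Omega(n/k)$, and the latter proved $\Omega(n/\log n)$ for $k=\Theta(n)$. With the results of Peng and Rubinstein, these are the strongest randomized lower bounds we know of; Jiang et al. (2026) give a recent account.

Randomized lower bounds of $\Omega(n/\log n)$ are also known for beating ratio $1/4$ in unconstrained submodular maximization (Li et al., 2022), and for beating $1/2$ in max-cut with cut queries (Plevrakis et al., 2024). Theorem 3.9 raises both to $\Omega(n)$.

Gribelyuk et al. (2025) use lattice methods to transfer Gaussian lower bounds to integer linear sketches. Their sketches are nonadaptive and their inputs are polynomially large. Here the queries are adaptive and $b$ may be constant.

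### 1.1. Technique Overview

**What a query reveals about leading bits** Fix a $q\times n$ matrix $A$ with $0/1$ entries, and let $w$ have uniform $b$-bit entries. The entropy of $Aw$ is at most $q(b+\log n)$. It is concave in $b$, and its last increment is the information that $Aw$ carries about the leading bits. So the leading bits receive at most a $1/b$ share of the entropy.

This argument fails when $A$ depends on $w$. We therefore compare an adaptive transcript with the *same matrix applied to fresh inputs*. A coding argument bounds the entropy of the transcript from above, using inputs a few bits longer. Adding independent noise bounds its conditional entropy from below, using inputs a few bits shorter. Concavity then controls the difference separately for every matrix.

**From information to selection** We place a multi-party disjointness instance in the leading bits and fill the other bits with the parties' private coins. A query algorithm becomes a protocol with long messages but small information cost. Such a protocol cannot locate the planted elements.

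*Remark* 1.1 (Comparison with previous work). Peng & Rubinstein (2025) introduced the simulation of value queries by parties holding additive shares. They also introduced the two-level truncation used in Section 3.3. Their reduction charges each message its full length, $\Theta(\log n)$ bits. For a constant ratio, our new ingredient, Theorem 3.1, lowers the charge to $O(1+\log n/b)$. The analysis of disjointness follows Bar-Yossef et al. (2004) and Jayram (2009).

**The estimation algorithm** For a suitable threshold $\lambda$, the optimum is close to $k\lambda+\sum_i(w_i-\lambda)^+$. We estimate the sum by precision sampling with exponential variables (Andoni et al., 2011; Andoni, 2017). We isolate sampled elements by hashing and random signs, as in Charikar et al. (2002). Heavier elements can be isolated in larger buckets, so the costs of the scales form a convergent series. Unlike the algorithm of Peng and Rubinstein, ours is adaptive.

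**Organization of the paper** Section 2 fixes the model. Section 3 proves the entropy inequality and derives lower bounds from it. Section 4 treats additive estimation. Proofs not given in those sections are in the appendices.

## 2. Preliminary

**Notation** Logarithms are in base two, and $z^+=\max\{z,0\}$. A $b$-bit number is an integer in $[0,2^b)$. We write $b=\infty$ for arbitrary nonnegative reals, with $\Phi(n,\infty)=n$.

**Search and estimation** Let $\mathrm{OPT}=\max_{|S|\le k}f(S)$. An $\alpha$-approximate search algorithm returns $S$ with $|S|\le k$ and $f(S)\ge\alpha\,\mathrm{OPT}$. An $\alpha$-approximate estimator returns a number in $[\alpha\,\mathrm{OPT},\mathrm{OPT}]$. Algorithms are adaptive and randomized, and succeed with probability at least $2/3$ unless stated otherwise.

**Linear queries** A *$(q,\Delta)$-tree* on $\mathbb Z^N$, where $\Delta\ge1$, is a deterministic algorithm that adaptively asks $q$ queries $\langle a,w\rangle$ with $a\in\mathbb Z^N$ and $\|a\|_1\le\Delta$. We define it on all of $\mathbb Z^N$ by asking zero queries after it halts or sees an unexpected answer. Its transcript is $T=(A,Aw)$, where the rows of $A$ are the queries. The inputs that produce a transcript $(A,y)$ are exactly the solutions of $Az=y$.

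**Fact 2.1** (Coin weighing; see Erdős & Rényi, 1963; Lindström, 1965)**.** *If $N$ disjoint sets each have a $b$-bit total weight, all $N$ totals can be learned with $O(\Phi(N,b))$ queries.*

Appendix B includes a proof that covers all $b$.

**Information theory** We write $H$ for entropy, $I$ for mutual information and $\mathsf{TV}$ for total variation distance. The Hellinger distance is given by $h^2(P,Q)=1-\sum\sqrt{PQ}=\frac12\|\sqrt P-\sqrt Q\|_2^2$.

**Fact 2.2.** *The distance $h$ is a metric and obeys data processing, and $h^2$ is jointly convex. Moreover $\mathsf{TV}\le\sqrt2\,h$, and $Q(\mathcal E)\le2P(\mathcal E)+4h^2(P,Q)$ for every event $\mathcal E$.*

**Fact 2.3** (see Bar-Yossef et al., 2004)**.** *If a uniform bit $B$ selects whether $Y$ has law $P$ or $Q$, then $I(B;Y)\ge h^2(P,Q)$. If $X_1,\dots,X_n$ are independent given $D$, then $\sum_iI(X_i;Y|D)\le I(X_1,\dots,X_n;Y|D)$.*

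## 3. Lower Bounds for Submodular Maximization

Section 3.1 proves the entropy inequality. We apply it to additive search in Section 3.2, to submodular estimation in Section 3.3, and to cut functions in Section 3.4.

### 3.1. Information Bound for Leading Bits

Write $\mathcal B_j=\{0,\dots,2^j-1\}^N$.

**Theorem 3.1** (Leading bits)**.** *Let $t\ge1$ and $1\le r<\ell$ be integers. Let $X$ have any distribution on $\mathcal B_t$, and let $U$ be independent and uniform on $\mathcal B_\ell$. The transcript $T$ of a $(q,\Delta)$-tree on the input $w=2^\ell X+U$ satisfies*
$$I(X;T)\le(t+2r)\,q\Big(1+\frac{\log\Delta}{\ell-r}\Big)+3N2^{-r}.$$

For a fixed matrix $A$, let $H_A(j)$ be the entropy of $A\xi$ with $\xi$ uniform on $\mathcal B_j$. The first lemma uses the standard argument that the entropy increments of a random walk decrease (Kaimanovich & Vershik, 1983).

**Lemma 3.2.** *Let $A$ have $q$ integer rows of $\ell_1$-norm at most $\Delta$. For $1\le j\le j'$,*
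$$H_A(j')-H_A(j)\le(j'-j)\,q\,(1+\log\Delta/j).$$

*Proof.* For $i\ge0$, let $\xi$ be uniform on $\mathcal B_{i+1}$, and let $\beta\in\{0,1\}^N$ collect its leading bits. Then $H(A\xi|\beta)=H_A(i)$, so
$$H_A(i+1)-H_A(i)=I(\beta;A\xi).$$
For an independent uniform $\beta'\in\{0,1\}^N$, the vector $2\xi+\beta'$ is uniform on $\mathcal B_{i+2}$ and has the same leading bits. Data processing gives $I(\beta;2A\xi+A\beta')\le I(\beta;A\xi)$. Hence $H_A$ is concave.

Since $H_A(0)=0$, every increment after $j$ is at most $H_A(j)/j$. On $\mathcal B_j$ each row takes at most $\Delta2^j$ values, so $H_A(j)\le q(j+\log\Delta)$. $\square$

In the next two lemmas, $A$ is the random matrix in $T$, and $\delta=N\log(1+2^{-r})$.

**Lemma 3.3.** $H(T)\le\mathbb E\,H_A(\ell+t+r)+\delta$.

*Proof.* Put $J=\ell+t+r$. Independently draw $\zeta$ uniformly from $\mathcal B_J$ and $\zeta'$ uniformly from $\{0,\dots,2^J+2^{\ell+t}-1\}^N$. Let $Q$ be the law of the transcript on the input $\zeta'-\zeta$.

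Fix $w\in\mathcal B_{\ell+t}$, with transcript $\tau=(A,Aw)$. Then
$$Q(\tau)=\Pr[A(\zeta'-w)=A\zeta].$$
The event $\zeta'-w\in\mathcal B_J$ has probability $2^{-\delta}$. Conditioned on it, $\zeta'-w$ is an independent copy of $\zeta$. By Jensen's inequality, two independent copies of $A\zeta$ agree with probability at least $2^{-H_A(J)}$. Thus $\log(1/Q(\tau))\le H_A(J)+\delta$. The lemma follows from $H(T)\le\mathbb E\log(1/Q(T))$. $\square$

**Lemma 3.4.** $H(T|X)\ge\mathbb E\,H_A(\ell-r)-\delta$.

*Proof.* Draw $\xi$ uniformly from $\mathcal B_{\ell-r}$, independently of $(X,U)$, and put $V=U+\xi$. Then
$$H(T|X)\ge I(T;\xi|X,V)=H(\xi|X,V)-H(\xi|X,V,T).$$
Counting the values of $V$ gives $H(V)\le H(U)+\delta$. Hence
$$H(\xi|X,V)=H(\xi|V)=H(\xi)+H(U)-H(V)\ge H(\xi)-\delta.$$
The triple $(X,V,T)$ determines both $A$ and $A\xi=A(2^\ell X+V)-Aw$. Since $A$ is a function of $(X,U)$, it is independent of $\xi$. Therefore
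$$H(\xi|X,V,T)\le H(\xi|A,A\xi)=H(\xi)-\mathbb E\,H_A(\ell-r).$$
Subtracting gives the lemma. $\square$

*Proof of Theorem 3.1.* Lemmas 3.3 and 3.4 give
$$I(X;T)\le\mathbb E\big[H_A(\ell+t+r)-H_A(\ell-r)\big]+2\delta.$$
Apply Lemma 3.2 to each value of $A$, and use $2\delta\le3N2^{-r}$. $\square$

### 3.2. Lower Bound for Search Problem

**Theorem 3.5.** *Consider additive functions with $b$-bit weights, where $b=\infty$ is allowed.*

1. *For every $\epsilon>0$ there is $b_0$ such that, for all $b\ge b_0$ and $k\le(1-\epsilon)n$, a $(k/n+\epsilon)$-approximate search algorithm needs $\Omega_\epsilon(\Phi(n,b))$ queries.*
2. *If $k\le\alpha n/128$ and $b\ge14\log(512/\alpha)$, an $\alpha$-approximate search algorithm needs $\Omega\big(\alpha^3\,\Phi(n,b)/\log(2/\alpha)\big)$ queries.*

Fact 2.1 gives the matching upper bound. For all our lower bounds it suffices to treat finite $b$, since the case $b=\infty$ follows by taking $b$ large.

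**The hard distribution** Let $m\ge128$ be a power of two, let $b\ge14\log m$, and let $p\in[0,1/2]$. Put $\ell=b-3\log m$. The columns of a matrix $X\in\{0,1\}^{m\times n}$ are drawn independently as follows.

- With probability $p$, element $i$ is *planted*. We set $D_i=*$, and column $i$ is all ones.
- Otherwise $D_i$ is uniform in $[m]$. The entry $X_{D_i,i}$ is a uniform bit, and the rest of the column is zero.

Party $s\in[m]$ holds the row $X_s$ and an independent vector $U_s$ of $n$ uniform $\ell$-bit numbers. The shares and the weights are
$$w^{(s)}=2^\ell mX_s+U_s,\qquad w=\sum_{s\in[m]}w^{(s)}.$$
The entries of $w$ are $b$-bit numbers. Let $\mathcal I$ be the planted set and let $\bar w=w/(2^\ell m^2)$. Every set $S$ satisfies
$$|S\cap\mathcal I|\le\bar w(S)\le|S\cap\mathcal I|+2|S|/m.\tag{1}$$

Run a $(q,\Delta)$-tree on $w$. Let $P_i^1$ and $P_i^0$ be the laws of its transcript when element $i$ is forced to be planted and unplanted, respectively.

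**Lemma 3.6.** *Suppose that*
$$q\le\frac{n\min\{1,\ b/\log(2\Delta)\}}{2^{11}m^3\log m}.\tag{2}$$
*Then $\frac1n\sum_ih^2(P_i^0,P_i^1)\le1/m$. Consequently $\frac1n\sum_i\mathsf{TV}(P_i^0,P_i^1)\le\sqrt{2/m}$.*

**Lemma 3.7.** *Under (2), any set $S$ computed from the transcript satisfies*
$$\mathbb E|S\cap\mathcal I|\le p\big(\mathbb E|S|+n\sqrt{2/m}\big)\qquad\text{and}\qquad\mathbb E|S\cap\mathcal I|\le4p\big(\mathbb E|S|+n/m\big).$$

Averaging over the coins extends Lemma 3.7 to randomized algorithms. By (1), a good solution contains many planted elements, and Theorem 3.5 follows by comparing the two counts. The details are in Appendix A.

### 3.3. Lower Bound for Estimation Problem

**Theorem 3.8.** *If $k\le\alpha^2n/2^{14}$, an $\alpha$-approximate estimator for monotone submodular functions needs $\Omega(\alpha^6n/\log(2/\alpha))$ queries.*

*Proof.* Put $\beta=\alpha/4$ and $p=8k/n$. Let $m$ be the least power of two with $m\ge2^{10}/\beta^2$, and take $b\ge\max\{14\log m,\log 2n\}$. Following Peng & Rubinstein (2025), define
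$$f_{\rm yes}(S)=\min\{k,\ \bar w(S)+\beta|S|\},$$
$$f_{\rm no}(S)=\min\big\{k,\ \min\{\bar w(S\cap\mathcal I),\beta k\}+\bar w(S\setminus\mathcal I)+\beta|S|\big\}.$$
Both are monotone submodular, since that class is closed under sums and truncations. By Chebyshev's inequality, $|\mathcal I|\ge k$ with probability at least $5/6$, and then $f_{\rm yes}$ has optimum $k$. The optimum of $f_{\rm no}$ is at most $2\beta k+2k/m<\alpha k$.

Call $S$ *revealing* if $|S|<k/\beta$ and $\bar w(S)>\beta k$. The two functions agree on all other sets. So whenever $|\mathcal I|\ge k$, the estimator run on $f_{\rm yes}$ asks a revealing query with probability at least $1/3$.

Simulate this run with one query to $w$ per step. Output the first revealing query $S$, or $\emptyset$ if there is none. By (1), a revealing set has
$$|S\cap\mathcal I|\ge\beta k-2k/(\beta m)\ge\beta k/2.$$
Thus $\mathbb E|S\cap\mathcal I|\ge\frac56\cdot\frac13\cdot\frac{\beta k}{2}>\beta k/8$. If (2) held with $\Delta=n$, Lemma 3.7 would give
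$$\mathbb E|S\cap\mathcal I|\le32k\Big(\frac{k}{\beta n}+\frac1m\Big)\le\frac{\beta k}{16}.$$
Hence $q>n/(2^{11}m^3\log m)$. $\square$

### 3.4. Lower Bound for Cut Functions

**Theorem 3.9.** *Fix $\epsilon>0$. Let $\alpha_0=1/2$ for undirected graphs and $\alpha_0=1/4$ for directed graphs. In a weighted graph on $n$ vertices, finding a cut whose expected value is at least $\alpha_0+\epsilon$ times the maximum needs $\Omega_\epsilon(n)$ cut queries.*

Directed cut functions are nonnegative and submodular. For every such function, double greedy has expected ratio $1/2$ with $O(n)$ queries (Buchbinder et al., 2015). Unconstrained submodular maximization therefore has query complexity $\Theta(n)$ for every expected ratio in $(1/4,1/2]$.

## 4. Optimal Estimation for Additive Function

**Theorem 4.1.** *Fix $\epsilon>0$. For all $n$, $k$ and $1\le b\le\infty$, the optimum of an additive function with $b$-bit weights can be estimated within a factor $1\pm\epsilon$, with probability at least $0.9$, using $O_\epsilon(\Phi(n/k,b))$ queries.*

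**Parameters and notation** We assume $\epsilon\le1/24$ and prove relative error $O(\epsilon)$; rescaling $\epsilon$ then gives the theorem. Put $x=n/k$, $K=\lceil720/\epsilon^3\rceil$ and $N_j=K\lceil x/j^4\rceil$. Given a threshold $\lambda$, split each weight into its excess $g_i=(w_i-\lambda)^+$ and its capped part $c_i=\min\{w_i,\lambda\}$.

**Algorithm description** Algorithm 1 chooses $\lambda$ and passes to a sample $R$ whose expected size is bounded in terms of $x$ and $\epsilon$. Algorithm 2 estimates the excess $g(R)$. To *read* a collection of disjoint sets means to learn their weights by Fact 2.1.

---

**Algorithm 1** TOPSUM

1. Draw $L=\lceil400x/\epsilon^2\rceil$ independent uniform elements and read them.
2. Let $\lambda$ be the $\lceil(1+\epsilon/2)L/x\rceil$-th largest sampled weight, or $0$ if this rank exceeds $L$.
3. Put each element in $R$ independently with probability $\rho=\min\{1,100x/(\epsilon^2k)\}$.
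4. Let $\hat g\leftarrow\text{EXCESS}(R,\lambda,100\rho k)$.
5. **Return** $k\lambda+w([n])-(w(R)-\hat g)/\rho$.

---

**Algorithm 2** EXCESS$(R,\lambda,\kappa)$

Run the following trial $O(\epsilon^{-2})$ times independently. **Return** $\ln2$ times the median of the values $Z$.

1. For each $i\in R$, draw $\theta_i\sim\mathrm{Exp}(1)$. The *level* of $i$ is the least $j\ge1$ with $\epsilon\kappa\theta_i\le2^j$.
2. For $j=1,\dots,\lceil\log\kappa\rceil$:
   - Assign the elements of level $j$ to $N_j$ buckets, independently and uniformly. Empty every bucket with more than $4^j$ elements.
   - Repeat $2j$ times: split every bucket in two by independent fair coins, read all $2N_j$ parts, and keep the heavier part of each bucket.
   - If a bucket ends with exactly one element, that element is *found*. Its weight is now known.
3. Let $Z$ be the maximum of $g_i/\theta_i$ over the found elements, or $0$ if there are none.

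---

### 4.1. Analysis

The first lemma reduces the problem to estimating the total excess.

**Lemma 4.2.** *With probability at least $0.97$, we have $k\lambda\le\mathrm{OPT}\le k\lambda+g([n])\le(1+\epsilon)\mathrm{OPT}$.*

The second analyzes the subroutine.

**Lemma 4.3.** *Let $\kappa\ge2$ and $M=\max\{g(R),\kappa\lambda\}$. EXCESS makes $O(\epsilon^{-5}(\Phi(x,b)+\log^2\kappa))$ queries. If $|R|\le x\kappa$, it returns $g(R)\pm13\epsilon M$ with probability at least $0.99$.*

The sample $R$ may miss very heavy elements. The returned formula still accounts for them through $w([n])$, because $R$ is used only to estimate the capped parts. Appendix B completes the proof of Theorem 4.1.

### 4.2. A Matching Lower Bound

**Theorem 4.4.** *Let $b\ge14\log(512/\alpha)$. An $\alpha$-approximate estimator for additive functions with $b$-bit weights needs*
$$\Omega\Big(\frac{\alpha^3}{\log(2/\alpha)}\cdot\frac nk\cdot\min\Big\{1,\frac{b}{\log2n}\Big\}\Big)$$
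*queries.*

For constant $\alpha$, this matches Theorem 4.1 whenever $k\le n^{0.99}$ or $b=\Omega(\log n)$.

# A. Missing Proofs from Section 3

*Proof of Lemma 3.6.* For each query $a$, let every party announce $\langle a,w^{(s)}\rangle$, and call the resulting transcript $\Pi$. It determines the original transcript. By data processing, it suffices to prove the lemma for $\Pi$.

**Information cost.** The protocol is an $(mq,\Delta)$-tree on the concatenated shares $2^\ell(mX)+U\in\mathbb Z^{mn}$. Apply Theorem 3.1 with $t=\log m+1$ and $r=4\log m$. Then $\ell-r\ge b/2$ and $t+2r\le10\log m$. Writing $\gamma=\min\{1,b/\log(2\Delta)\}$, we get
$$I(X;\Pi)\le30\,m\log m\cdot q/\gamma+3n/m^3.\tag{3}$$

**One column.** Fix $i$ and a value $d$ of $D_{-i}=(D_{i'})_{i'\ne i}$. For $F\subseteq[m]$, let $Q_F$ be the law of $\Pi$ given $d$, when column $i$ is set to the indicator of $F$.

Given $d$, the inputs of the parties are independent. A transcript imposes a separate condition on each party, so $Q_F(\tau)$ has the form $\prod_s\phi_s(\tau,\mathbf 1[s\in F])$. For disjoint $F,F'$ this gives $Q_FQ_{F'}=Q_\emptyset Q_{F\cup F'}$, and hence
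$$h(Q_F,Q_{F'})=h(Q_\emptyset,Q_{F\cup F'}).\tag{4}$$

We now recall the argument of Jayram (2009). Let $e_j$ be the average of $h^2(Q_\emptyset,Q_F)$ over sets $F$ of size $2^j$. Any Euclidean vectors $v_0,\dots,v_u$ satisfy
$$\sum_{1\le a<a'\le u}\|v_a-v_{a'}\|^2\le u\sum_{a=1}^u\|v_a-v_0\|^2.$$
Take a uniformly random partition of $[m]$ into $u=m/2^j\ge2$ sets $F_a$ of equal size. Apply the inequality to $v_0=\sqrt{Q_\emptyset}$ and $v_a=\sqrt{Q_{F_a}}$, and take expectations. By (4), $e_{j+1}\le2e_j/(1-1/u)$. Since $\prod_{a\ge1}(1-2^{-a})>1/4$, iterating gives
$$h^2(Q_\emptyset,Q_{[m]})\le4me_0.$$

When $i$ is unplanted, the law of $\Pi$ is $\bar Q=\frac12Q_\emptyset+\frac1{2m}\sum_sQ_{\{s\}}$. Convexity gives $h^2(\bar Q,Q_\emptyset)\le e_0/2$. By the triangle inequality, $h^2(\bar Q,Q_{[m]})\le e_0+8me_0\le9me_0$. Write $e_0=e_0(i,d)$ and average over $d$. Joint convexity yields
$$h^2(P_i^0,P_i^1)\le9m\,\mathbb E_d\,e_0(i,d).\tag{5}$$

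**Summing over columns.** The columns are independent given $D$, and $\Pi$ is independent of $D$ given $X$. Also $D_i=s$ has probability $(1-p)/m$ for each $s\in[m]$. By Fact 2.3,
$$I(X;\Pi)\ge I(X;\Pi|D)\ge\sum_iI(X_{\cdot,i};\Pi|D)\ge(1-p)\sum_i\mathbb E_d\,e_0(i,d).$$
Combining this with (5), (3) and (2), and using $p\le1/2$ and $m\ge128$, we get
$$\sum_ih^2(P_i^0,P_i^1)\le18m\,I(X;\Pi)\le\frac{540}{2^{11}}\cdot\frac nm+\frac{54n}{m^2}\le\frac nm.$$
The bound on total variation follows from Fact 2.2 and Cauchy–Schwarz. $\square$

*Proof of Lemma 3.7.* We have $\mathbb E|S\cap\mathcal I|=p\sum_iP_i^1(i\in S)$. The law of the transcript is $pP_i^1+(1-p)P_i^0$. Hence
$$P_i^1(i\in S)\le\Pr[i\in S]+\mathsf{TV}(P_i^0,P_i^1).$$
Also $P_i^0(i\in S)\le2\Pr[i\in S]$, so Fact 2.2 gives
$$P_i^1(i\in S)\le4\Pr[i\in S]+4h^2(P_i^0,P_i^1).$$
Sum each inequality over $i$ and apply Lemma 3.6. $\square$

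*Proof of Theorem 3.5.* Value queries have $\Delta=n$, so the right side of (2) is $\Phi(n,b)/(2^{11}m^3\log m)$.

**Part 1.** Repeat the algorithm $O(\log(2/\epsilon))$ times, query the outputs, and keep the best. The resulting set $S$ has expected value at least $(k/n+\epsilon/2)\mathrm{OPT}$ on every input. Suppose this amplified algorithm satisfies (2).

Take a power of two $m>\max\{128,100/\epsilon^2\}$, and put $b_0=14\log m$, $\eta=m^{-1/2}$ and $p=\eta k/n$. Every integer $z\ge0$ satisfies $\min\{k,z\}\ge z-z(z-1)/k$. So by (1), the optimum of $\bar w$ has expectation at least
$$\mathbb E\min\{k,|\mathcal I|\}\ge\eta k(1-\eta).$$
On the other hand, (1) and Lemma 3.7 give
$$\mathbb E\,\bar w(S)\le p(k+\sqrt2\,\eta n)+2\eta^2k\le\eta k\,(k/n+4\eta).$$
Thus $(k/n+\epsilon/2)(1-\eta)\le k/n+4\eta$. This forces $\epsilon\le10\eta$, contrary to the choice of $m$.

**Part 2.** Take $p=8k/n$, and let $m$ be the least power of two with $m\ge256/\alpha$. Since $|\mathcal I|\ge k$ with probability at least $5/6$, the output satisfies $\mathbb E\,\bar w(S)\ge\frac56\cdot\frac23\,\alpha k>\alpha k/2$. If (2) held, then (1) and Lemma 3.7 would give
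$$\mathbb E\,\bar w(S)\le32k\,(k/n+1/m)+2k/m<\alpha k/2,$$
a contradiction. $\square$

*Proof of Theorem 3.9.* Fix large integers $d,t$ and a small $\eta>0$, all depending only on $\epsilon$. Form $\lfloor n/d\rfloor$ disjoint complete graphs, or complete digraphs, on $d$ vertices each. Leave the other vertices isolated. There are $N\le nd$ edges.

Draw a uniformly random vertex set $\sigma$, and call an edge *heavy* if it is in the cut of $\sigma$. Each edge is heavy with probability $\alpha_0$. Let $X_e=2^t-1$ for heavy edges and $X_e=0$ otherwise. Use the weights $2^\ell X+U$, with $U$ as in Theorem 3.1 and $\ell=r+\lceil\log(nd)\rceil$.

A cut query is a subset sum of edge weights. So for fixed coins, Theorem 3.1 gives
$$I(\sigma;T)\le I(X;T)\le2(t+2r)q+3nd\,2^{-r}.$$
Choose a constant $r$, and then a constant $c>0$, so that this is at most $\eta^2\lfloor n/d\rfloor$ whenever $q\le cn$.

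The restrictions $\sigma_C$ to the cliques $C$ are independent. By Fact 2.3 and Pinsker's inequality, the law of $(\sigma_C,T)$ is within total variation $\eta$ of the product of its marginals, on average over $C$.

The output cuts at most $d^2/4$ edges of $C$. Under the product law, each of them is heavy with probability $\alpha_0$. In units of $2^\ell(2^t-1)$, the expected value of the output per clique is therefore at most
$$\frac{d^2}{4}\Big(\alpha_0+\eta+\frac1{2^t-1}\Big).$$
The cut of $\sigma$ has expected value at least $d(d-1)/4$ per clique. For suitable $d,t,\eta$, the ratio is below $\alpha_0+\epsilon$. $\square$

# B. Missing Proofs from Section 4

We begin with the coin weighing bound used by the algorithm.

*Proof of Fact 2.1.* Since the sets are disjoint, any subset sum of their totals costs one query. If $b\ge\log2N$, query each set. Otherwise take a uniformly random $0/1$ matrix $A$ with $q=\lceil CNb/\log 2N\rceil$ rows. It suffices that $Av\ne0$ for every nonzero integer vector $v$ with $\|v\|_\infty<2^b$.

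If $v$ has $s$ nonzero entries, a row is orthogonal to $v$ with probability at most $\binom{s}{\lfloor s/2\rfloor}2^{-s}\le\min\{1/2,s^{-1/2}\}$ (Erdős, 1945). Treating $s\le\sqrt N$ and $s>\sqrt N$ separately, the failure probability is at most
$$(N2^{b+1})^{\sqrt N}\,2^{-q}+2^{(b+1)N}\min\{1/2,N^{-1/4}\}^{q}.$$
This is below $1$ for a large absolute constant $C$. $\square$

*Proof of Lemma 4.2.* Relabel so that $w_1\ge\dots\ge w_n$, and put $\mu=L/x\ge400/\epsilon^2$. The number of samples of weight greater than $w_k$ is binomial with mean at most $\mu$. By Chebyshev's inequality, it is below $(1+\epsilon/2)\mu$ with probability at least $0.99$. In that case $\lambda\le w_k$.

Let $k'=\lceil(1+\epsilon)k\rceil$. If $k'\le n$, the number of samples in $[k']$ dominates a binomial of mean $(1+\epsilon)\mu$. It reaches $(1+\epsilon/2)\mu$ with probability at least $0.98$, and then $\lambda\ge w_{k'}$. So fewer than $k'$ weights exceed $\lambda$. This last conclusion is automatic if $k'>n$.

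On these events $k\lambda\le\mathrm{OPT}$, and
$$k\lambda+g([n])-\mathrm{OPT}=\sum_{i>k}g_i\in[0,\ \epsilon kw_k]\subseteq[0,\ \epsilon\,\mathrm{OPT}].\qquad\square$$

*Proof of Lemma 4.3.* If $g(R)=0$, the output is $0$. So for correctness assume $g(R)>0$, and put $\Lambda=M/\kappa\ge\lambda$.

**Finding one element.** Call $i$ *large* if $g_i/\theta_i\ge\epsilon M$. The expected number of large elements is at most $g(R)/(\epsilon M)\le1/\epsilon$. A large element has $\epsilon\kappa\theta_i\le g_i/\Lambda\le\kappa$, so its level is processed.

Condition on a value of $\theta_i$ that makes $i$ large, and let $j$ be its level. Draw all splitting coins in advance. Let $B_s$ consist of the other elements of its initial bucket whose first $s$ coins agree with those of $i$. Each other element lies in $B_0$ with probability at most $2^j/(\epsilon\kappa N_j)$. Therefore
$$\mathbb E|B_s|\le\frac{j^42^{j-s}}{\epsilon K},\qquad\mathbb E\,g(B_0)\le\frac{2^j\Lambda}{\epsilon K}.$$

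If $j=1$, then $B_0$ is empty except with probability at most $2/(\epsilon K)\le\epsilon^2$. When it is empty, $i$ is found, since $w_i>0$.

If $j\ge2$, then $w_i\ge g_i\ge\epsilon\kappa\theta_i\Lambda>2^{j-1}\Lambda$. Let $Y_s=\sum_{i'\in B_s}\pm c_{i'}$, where the sign records whether coin $s+1$ of $i'$ agrees with that of $i$. Then $\mathbb EY_s^2\le\Lambda^2\,\mathbb E|B_s|$. In round $s+1$, the part containing $i$ outweighs the other part by at least $w_i-g(B_0)-|Y_s|$. Hence $i$ is found provided that

- $g(B_0)<2^{j-2}\Lambda$,
- $|Y_s|<2^{j-2}\Lambda$ for all $s<2j$,
- $|B_0|<4^j$ and $B_{2j}=\emptyset$.

By Markov's and Chebyshev's inequalities, one of these fails with probability at most
$$\frac{4+32j^42^{-j}+2j^42^{-j}}{\epsilon K}\le\frac{720}{\epsilon K}\le\epsilon^2,$$
where we used $j^42^{-j}\le21$.

**The median.** It follows that a trial finds all large elements with probability at least $1-\epsilon$. Let $Z^*=\max_{i\in R}g_i/\theta_i$. Always $Z\le Z^*$, and $Z\ge Z^*-\epsilon M$ when all large elements are found.

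We have $\Pr[Z^*\le z]=e^{-g(R)/z}$. With $z_0=g(R)/\ln2$, this reads $\Pr[Z^*\le(1+y)z_0]=2^{-1/(1+y)}$. The right side equals $1/2$ at $y=0$ and has derivative at least $1/6$ for $|y|\le1/2$. So each of the events
$$Z>(1+12\epsilon)z_0\qquad\text{and}\qquad Z<(1-12\epsilon)z_0-\epsilon M$$
has probability at most $1/2-\epsilon$. Hoeffding's inequality gives the stated accuracy for the median of $O(\epsilon^{-2})$ trials.

**Query complexity.** The parts read at level $j$ have $(b+2j)$-bit totals. So the level costs $O(j\,\Phi(2N_j,b+2j))$ queries.

For $j\le x^{1/8}$ we have $\sqrt x\le N_j\le2Kx/j^4$ and $b+2j\le3jb$. The cost is then $O(K\Phi(x,b)/j^2)$, which sums to $O(K\Phi(x,b))$. The remaining levels together cost
$$O\Big(\sum_{x^{1/8}<j\le\lceil\log\kappa\rceil}jK\,(x/j^4+1)\Big)=O\big(K(x^{3/4}+\log^2\kappa)\big).$$
Since $x^{3/4}=O(\Phi(x,b))$, multiplying by the number of trials gives the bound. $\square$

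*Proof of Theorem 4.1.* Condition on the event of Lemma 4.2, and put $\kappa=100\rho k\ge100$. By Markov's inequality, each of the events $|R|\le x\kappa$ and $g(R)\le200\rho\,\mathrm{OPT}$ has probability at least $0.99$. When both hold, Lemma 4.3 applies with $M\le200\rho\,\mathrm{OPT}$.

The variance of $c(R)/\rho$ is at most $(1-\rho)n\lambda^2/\rho\le(\epsilon k\lambda)^2/100$. So $c(R)/\rho=c([n])\pm\epsilon\,\mathrm{OPT}$ with probability at least $0.99$. The returned value equals
$$k\lambda+g([n])+\Big(c([n])-\frac{c(R)}{\rho}\Big)+\frac{\hat g-g(R)}{\rho}.$$
This is $(1\pm O(\epsilon))\mathrm{OPT}$, except with total probability at most $0.07$.

Step 1 costs $O(\epsilon^{-2}\Phi(x,b))$ queries and Step 5 costs two. Finally, $\kappa\le10^4x/\epsilon^2$, so $\log^2\kappa=O_\epsilon(\Phi(x,b))$. $\square$

*Proof of Theorem 4.4.* Let $m$ be the least power of two with $m\ge256/\alpha$. Draw the hard distribution on $n'=\lfloor n/k\rfloor$ elements with $p=0$. Make $k$ copies of each weight, and give the leftover elements weight zero. A value query is then an integer query to the $n'$ original weights, with $\Delta=n$.

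By (1), the normalized optimum is at most $2k/m<\alpha k$. If a uniformly random one of the $n'$ elements is planted, the optimum is at least $k$. The estimator therefore distinguishes these two distributions with advantage at least $1/3$.

If (2) held with $n'$ in place of $n$ and with $\Delta=n$, Lemma 3.6 would bound this advantage by $\sqrt{2/m}<1/3$ for every setting of the coins. So (2) fails, which is the claimed bound. $\square$
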